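# Global Optimization for Multiband Control Design with a Prescribed Distance to Instability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound β on the distance to instability of the closed-loop matrix involves the states of the controller, and therefore depends on its realization. We show that for unstructured controllers of free order, the joint design of controller and realization is nevertheless convex. The admissible thresholds β are characterized by one linear matrix inequality, and the plant order suffices to meet them. For any number of performance channels on bands contained in $[0,a]$, one semidefinite program gives an ε-optimal controller whose order grows like $(1+a/\beta)\log(1/\varepsilon)$. Given a feasible controller with a certificate, the optimal value can be approximated in time polynomial in the input length and in $a/\beta$. At fixed order, the barriers which separate a feasible controller from near-optimal ones are exponentially small in the order. Tractability ends exactly here: if the controller states are weighted more than the plant states, by any fixed factor, approximating the optimal value is NP-hard.

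**Keywords:** $H_\infty$-synthesis, multiband design, distance to instability, controller realization, fragility, linear matrix inequalities, NP-hard problems.

## 1 Introduction

This work concerns the global solution of the multiband synthesis program

$$
\begin{array}{ll}
\text{minimize} & f(K)=\max\limits_{i=1,\dots,N}\ \sup\limits_{\omega\in I_i}\ \overline\sigma\big(T_i(K,j\omega)\big)\\[4pt]
\text{subject to} & \operatorname{dist}(\mathcal A(K))>\beta .
\end{array}\tag{1}
$$

Here the $T_i$ are closed-loop performance channels, the $I_i$ are frequency bands, and $\mathcal A(K)$ is the closed-loop state matrix. The distance to instability is $\operatorname{dist}(\mathcal A)=\|(sI-\mathcal A)^{-1}\|_\infty^{-1}$ for Hurwitz $\mathcal A$, and $0$ otherwise.

Program (1) is Model I of Apkarian and Noll [2]. They added the constraint because a band-limited objective does not enforce stability, and they computed local solutions by nonsmooth optimization. Two questions remain: which thresholds β can be met, and how good can a controller be which meets them?

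The usual convexifications do not answer these questions. For a dynamic controller, $\operatorname{dist}(\mathcal A(K))$ accounts for perturbations of the controller's own state matrix. This makes it a safeguard against fragility in the sense of [13]. It also means that the constraint changes with the controller coordinates, so it is not a function of the Youla parameter.

The closest earlier results are the following.

- If the controller states are not perturbed, one channel can be handled by the LMIs of Gahinet and Apkarian [7] and Iwasaki and Skelton [12], and several by Youla approximations [4]. Kreiss constant optimization in [3] is also restricted to the plant states.
- For a *given* controller, the realization with the best complex stability radius can be found by LMIs [6]. Joint design has been approached through mixed μ [18].
- The distance to instability is maximized at fixed order by local methods [10], or globally over a few parameters [15]. At order zero, even stabilization is NP-hard [1, 14].

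To our knowledge, no exact convex formulation of the joint design was known. We prove the following for unstructured controllers.

- The admissible β are described by one LMI, and order $n$ suffices. An $H_\infty$ channel may be appended (Theorem 3.1).
- On bounded bands, a hierarchy of semidefinite programs solves (1) with an explicit, geometrically decreasing error (Theorems 5.1 and 5.2).
- On bounded bands, the fixed-order program is convex along suitable paths, up to an error exponentially small in the order (Theorem 5.3).
- Unbounded bands are covered when the pseudospectrum is confined to a large disc (Theorem 5.4).
- With a weight κ on the controller states, the problem is tractable in the sense of Theorem 5.2 for $\kappa\le1$, and NP-hard for every $\kappa>1$ (Theorem 6.1).

The main idea is to optimize over inner products of closed-loop state vectors. Gram matrices are used in a similar way in performance estimation [5]. The direct sum argument of section 2 is familiar from dilation theory [16], and paths have been lifted from convex sets in LQG control [17].

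Section 2 states the setting, and section 3 characterizes the thresholds. Section 4 introduces the Gram parametrization, which section 5 applies to (1). Section 6 treats weights, and section 7 gives an example.

### Notation

$M^+$ is the pseudo-inverse of $M$, $\|M\|=\overline\sigma(M)$, and $\underline\sigma$ is the smallest singular value. A matrix is injective if it has full column rank. We use two results from [7].

*Bounded real lemma.* $A$ is Hurwitz and $\|C(sI-A)^{-1}B+D\|_\infty<1$ if and only if some $X\succ0$ satisfies

$$\begin{bmatrix}A^TX+XA&XB&C^T\\ B^TX&-I&D^T\\ C&D&-I\end{bmatrix}\prec0 .$$

*Projection lemma.* For symmetric Ψ, the inequality $\Psi+P^T\Theta Q+Q^T\Theta^TP\prec0$ has a solution Θ if and only if Ψ is negative definite on $\ker P$ and on $\ker Q$.

## 2 Multiband design with a distance to instability

The plant is $\dot x=Ax+Bu$, $y=Cx$, with $n$ states, $m$ inputs and $p$ outputs. We assume that $B$ and $C^T$ are injective. The columns of $N_B$ and $N_C$ are bases of $\ker B^T$ and $\ker C$.

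A controller of order $k$ is a *realization* $K=(A_K,B_K,C_K,D_K)$. With $\nu=n+k$, put

$$
\mathcal A=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}BD_K\\B_K\end{bmatrix},\qquad
J=\begin{bmatrix}I_n\\0\end{bmatrix}.
$$

Let $\mathcal R(s)=(sI-\mathcal A)^{-1}$ and $\Phi(s)=J^T\mathcal R(s)J$. Note that

$$\mathcal AJ=JA+\mathcal BC.\tag{2}$$

A channel $w\to z$ adds $B_1w$ to $\dot x$, adds $D_{21}w$ to $y$, and has output $z=C_1x+D_{11}w+D_{12}u$. Put

$$L=C_1+D_{12}B^+(sI-A),\qquad R=B_1+(sI-A)C^+D_{21}.$$

The closed-loop input and output matrices are $JR-(sI-\mathcal A)JC^+D_{21}$ and $LJ^T-D_{12}B^+J^T(sI-\mathcal A)$. Multiplying out shows that $T_{w\to z}-L\Phi R$ does not depend on $K$.

We allow each channel to be multiplied by weights and compared with a reference model. These are proper, real rational, and without poles on the band. Thus

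$$T_i(K,s)=T_i^0(s)+L_i(s)\Phi(s)R_i(s),\tag{3}$$

where $T_i^0,L_i,R_i$ are fixed, have no poles on $jI_i$, and $L_i,R_i=O(|s|)$ at infinity. Each band is a finite union of closed intervals. Bands may overlap.

A controller is *feasible* if it satisfies the constraint in (1), and $\beta>0$ is *admissible* if a feasible controller exists. We write $f^*$ for the value of (1) over all orders. By the bounded real lemma, $K$ is feasible if and only if some $\mathcal X\succ0$ satisfies

$$\mathcal A^T\mathcal X+\mathcal X\mathcal A+\beta(\mathcal X^2+I)\prec0.\tag{4}$$

We then call $(K,\mathcal X)$ a *certified pair*. Its order can be raised without changing Φ: append decoupled states with block $-2\beta I$ in $A_K$ and block $I$ in $\mathcal X$. We call this *padding*.

**Lemma 2.1.** *A real $\nu\times\nu$ matrix $\mathcal A$ is the closed-loop matrix of a controller if and only if*

$$\mathcal AJN_C=JAN_C,\qquad \mathcal A^TJN_B=JA^TN_B.\tag{5}$$

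*The controller is then unique, and affine in $\mathcal A$.*

**Proof.** Condition (5) says that $\mathcal A-JAJ^T$ vanishes on the kernel of $\operatorname{diag}(C,I)$ and maps into the range of $\operatorname{diag}(B,I)$. These two matrices are surjective and injective, respectively. □

**Proposition 2.2.** *Consider a class of matrices closed under direct sums and orthogonal similarity, such as $\{\operatorname{dist}>\beta\}$. The functions Φ of the closed loops in this class form a convex set.*

**Proof.** Take two closed loops in the class and $t\in[0,1]$. The matrix $\mathcal A_1\oplus\mathcal A_2$ satisfies (5) with $J$ replaced by the isometry $J_t=[\sqrt t\,J_1^T,\ \sqrt{1-t}\,J_2^T]^T$. An orthogonal change of basis takes $J_t$ to $J$. The result is a closed loop in the class with $\Phi=t\Phi_1+(1-t)\Phi_2$. □

The new controller contains a copy of the plant. The proposition gives no finite description and no order bound, and these are our next task.

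## 3 Admissible thresholds: an exact LMI

Fix one channel $(B_1,C_1,D_{11},D_{12},D_{21})$, possibly void, with closed-loop data $(\mathcal A,\mathcal B_1,\mathcal C_1,\mathcal D_1)$. Combine it with the resolvent:

$$
T_\beta(K,s)=\begin{bmatrix}\mathcal C_1\\ \sqrt\beta I\end{bmatrix}\mathcal R(s)\begin{bmatrix}\mathcal B_1&\sqrt\beta I\end{bmatrix}+\begin{bmatrix}\mathcal D_1&0\\0&0\end{bmatrix}.
$$

If $\mathcal A$ is Hurwitz and $\|T_\beta\|_\infty<1$, then the channel stays stable with gain below one when $\mathcal A$ is replaced by $\mathcal A+\Delta$, $\|\Delta\|\le\beta$. For the void channel, the condition is exactly feasibility in (1).

Let $N_1,N_2$ be bases of $\ker[C,\ D_{21},\ 0]$ and $\ker[B^T,\ 0,\ D_{12}^T]$, and let $E_1,E_2$ be their first $n$ rows. Define

$$
M_1(X)=N_1^T\begin{bmatrix}A^TX+XA&XB_1&C_1^T\\B_1^TX&-I&D_{11}^T\\C_1&D_{11}&-I\end{bmatrix}N_1,
$$

$$
M_2(Y)=N_2^T\begin{bmatrix}AY+YA^T&B_1&YC_1^T\\B_1^T&-I&D_{11}^T\\C_1Y&D_{11}&-I\end{bmatrix}N_2 .
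$$

**Theorem 3.1.** *The following are equivalent.*

*(a) Some controller, of any order, makes $\mathcal A$ Hurwitz and $\|T_\beta\|_\infty<1$.*

*(b) A controller of order $n$ does so.*

*(c) There are symmetric $n\times n$ matrices $X,Y$ with*

$$
\begin{bmatrix}
M_1(X)+\beta E_1^TE_1&-\beta E_1^TE_2&E_1^TX\\
-\beta E_2^TE_1&M_2(Y)+\beta E_2^TE_2&E_2^TY\\
XE_1&YE_2&-\beta^{-1}I
\end{bmatrix}\prec0,\qquad
\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succ0.\tag{6}
$$

**Proof.** 1) By the bounded real lemma, the requirement is that some $\mathcal X\succ0$ satisfy

$$
\begin{bmatrix}\mathcal A^T\mathcal X+\mathcal X\mathcal A+\beta(\mathcal X^2+I)&\mathcal X\mathcal B_1&\mathcal C_1^T\\ \mathcal B_1^T\mathcal X&-I&\mathcal D_1^T\\ \mathcal C_1&\mathcal D_1&-I\end{bmatrix}\prec0 .
$$

We eliminate $K$ by the projection lemma. One kernel consists of the vectors $(Jx,w,z)$ with $Cx+D_{21}w=0$. The other consists of the vectors $(\mathcal X^{-1}Jx,w,z)$ with $B^Tx+D_{12}^Tz=0$.

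Let $[X,\ X_{12}]$ and $[Y,\ Y_{12}]$ be the first $n$ rows of $\mathcal X$ and $\mathcal X^{-1}$. Then $J^T\mathcal X^2J=X^2+X_{12}X_{12}^T$, and likewise for $\mathcal X^{-2}$. Hence a controller exists for the given $\mathcal X$ if and only if

$$E_1^TX_{12}X_{12}^TE_1\prec\Lambda_1,\qquad E_2^TY_{12}Y_{12}^TE_2\prec\Lambda_2,\tag{7}$$

where

$$\Lambda_1=-\beta^{-1}M_1(X)-E_1^T(X^2+I)E_1,\qquad \Lambda_2=-\beta^{-1}M_2(Y)-E_2^T(Y^2+I)E_2 .$$

By a Schur complement, the first inequality in (6) is equivalent to

$$\begin{bmatrix}\Lambda_1&E_1^T(I-XY)E_2\\ E_2^T(I-YX)E_1&\Lambda_2\end{bmatrix}\succ0.\tag{8}$$

2) Assume (a). From $\mathcal X\mathcal X^{-1}=I$ we get $X_{12}Y_{12}^T=I-XY$. Adding the slacks in (7) to the diagonal blocks of the Gram matrix of $[X_{12}^TE_1,\ Y_{12}^TE_2]$ gives (8). Moreover $X\succeq Y^{-1}\succ0$. Replacing $X$ by $X+\eta I$ with small $\eta>0$ gives (c).

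3) Assume (c). Put $P=E_1\Lambda_1^{-1/2}$ and $Q=(I-XY)E_2\Lambda_2^{-1/2}$. By (8), $\|P^TQ\|<1$. For $\eta>0$ define

$$
X_{12}=(PP^T+\eta I)^{-1/2},\qquad
\mathcal X=\begin{bmatrix}X&X_{12}\\X_{12}^T&X_{12}^T(X-Y^{-1})^{-1}X_{12}\end{bmatrix}.
$$

The lower block is positive definite, with Schur complement $Y^{-1}$. Thus $\mathcal X\succ0$, the leading block of $\mathcal X^{-1}$ is $Y$, and $Y_{12}^T=X_{12}^{-1}(I-XY)$. Now (7) reads

$$P^T(PP^T+\eta I)^{-1}P\prec I,\qquad Q^T(PP^T+\eta I)Q\prec I .$$

The first inequality always holds, and the second holds for small η. This proves (b), which implies (a). □

**Remark 3.2.** For the void channel, $E_1=N_C$ and $E_2=N_B$, so bisection on (6) gives the supremum of the admissible β. Applied to $A-\alpha I$, the theorem describes all pairs $(\alpha,\beta)$ for which the β-pseudospectrum can be placed in $\operatorname{Re}s<\alpha$. This is the exact trade-off between the two stability measures of [2].

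## 4 Convex parametrization by Gram matrices

Fix an integer $q\ge1$ and a number $a>0$ which is not an eigenvalue of $A$. Put

$$d=n+pq,\qquad k_q=3d-n=2n+3pq .$$

For a certified pair, let $v_l=\mathcal R(a)^l\mathcal B$ and $V=[J,v_1,\dots,v_q]$. Define

$$
\begin{aligned}
U&=[J+v_1C,\ v_2,\ \dots,\ v_q], &S&=JN_B,\\
U'&=[JA+av_1C,\ av_2-v_1,\ \dots,\ av_q-v_{q-1}], &S'&=JA^TN_B.
\end{aligned}\tag{9}
$$

By (2) and (5),

$$\mathcal AU=U',\qquad \mathcal A^TS=S'.\tag{10}$$

The *frame* of the pair is

$$\Omega=[V,\ F,\ G],\qquad F=\mathcal XU,\quad G=\mathcal X^{-1}S .$$

It has fewer than $3d$ columns. We call the pair *nondegenerate* if Ω is injective.

Each of $J,v_l,U,U',S,S',F,G$ equals Ω times a fixed matrix. Their mutual inner products are therefore linear functions of $\Gamma=\Omega^T\Omega$. With this reading, let $\mathcal G_q$ be the set of symmetric Γ such that

1. $\Gamma\succ0$ and $J^TJ=I$;
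2. $S^TU'=S'^TU$;
3. $[U,G]^T[F,S]$ is symmetric and positive definite;
4. $F^TU'+U'^TF+\beta(F^TF+U^TU)\prec0$;
5. $G^TS'+S'^TG+\beta(G^TG+S^TS)\prec0$.

These are linear equations and strict LMIs in Γ, so $\mathcal G_q$ is convex.

**Theorem 4.1.** *Let $k\ge k_q$. Then $\mathcal G_q$ is exactly the set of Gram matrices of nondegenerate certified pairs of order $k$. These pairs are dense among all certified pairs of order $k$.*

**Proof.** 1) *Necessity.* Condition 1 is clear. Condition 2 follows by computing $S^T\mathcal AU$ in two ways from (10). The matrix $P=[U,G]$ is injective, and $Q=[F,S]$ equals $\mathcal XP$, which gives condition 3. Conditions 4 and 5 are the restrictions of (4) to the ranges of $U$ and $G$.

2) *Sufficiency.* Let $\Gamma\in\mathcal G_q$. Choose any matrix Ω with ν rows, first block $J$, and $\Omega^T\Omega=\Gamma$. The upper triangular Cholesky factor of Γ, completed by zero rows, is one choice. Read off $v_l,F,G$, and define $U,U',S,S'$ by (9) and $P,Q$ as above.

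By condition 3, the symmetric solutions of $\mathcal XP=Q$ are

$$\mathcal X=Q(P^TQ)^{-1}Q^T+(I-PP^+)\,\Xi\,(I-PP^+),\qquad \Xi=\Xi^T.\tag{11}$$

For $\Xi=I$ this matrix is positive definite. Indeed, a null vector has the form $P\xi$ with $Q^TP\xi=0$, so $\xi=0$. Fix any positive definite solution.

Since $U$ and $S$ are injective and condition 2 holds, the solutions of (10) are

$$\mathcal A=U'U^++(S^+)^TS'^T(I-UU^+)+(I-SS^+)\,\Theta\,(I-UU^+),\tag{12}$$

with Θ arbitrary. Substitute (12) in (4) and apply the projection lemma. The two kernels are the range of $U$ and the range of $\mathcal X^{-1}S=G$. The restrictions of (4) to them are conditions 4 and 5. So some Θ makes (4) true.

Multiply the first block of $\mathcal AU=U'$ by $N_C$. This gives the first equation in (5), and the second is $\mathcal A^TS=S'$. By Lemma 2.1, $\mathcal A$ is a closed loop. Using (2) and the surjectivity of $C$, the equation $\mathcal AU=U'$ now reads

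$$(aI-\mathcal A)v_1=\mathcal B,\qquad (aI-\mathcal A)v_l=v_{l-1}\quad(l\ge2).$$

Hence Ω is the frame of the certified pair we have built.

3) *Density.* Certified pairs form an open set, and $\det\Omega^T\Omega$ is a rational function of $(K,\mathcal X)$. It suffices to find one pair, certified or not, where this function is defined and nonzero.

Take $D_K=0$ and $C_K=0$. Let $B_K$ consist of the first $p$ coordinate vectors, and let $(aI-A_K)^{-1}$ shift the coordinates cyclically by $p$ places. Then $V$ has orthonormal columns.

As $\nu\ge3d$, there are orthonormal coordinates in which $V=3^{-1/2}[I,I,I,0]^T$. In these coordinates take $\mathcal X=\operatorname{diag}(I,2I,3I,I)$. Then $[V,\mathcal XV,\mathcal X^{-1}V]$ is injective. Since $U$ and $S$ are injective with range in that of $V$, so is Ω. □

## 5 Global solution of the multiband program

In sections 5.1–5.3 we assume that β is admissible and that all bands lie in $[0,a]$. Let $c>0$ bound $\|L_i(j\omega)\|\,\|R_i(j\omega)\|$ on $I_i$ for every $i$, and put

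$$\varepsilon_q=\frac{4c\,(a+\beta)}{\beta^2}\Big(1+\frac\beta a\Big)^{-q/2}.$$

### 5.1 The semidefinite program

By (2), $\Phi(s)(sI-A)=I+J^T\mathcal R(s)\mathcal BC$. Expanding the resolvent at $a$ gives

$$\Phi(s)=\Big(I+\sum_{l=1}^q(a-s)^{l-1}J^Tv_lC\Big)(sI-A)^{-1}+O\big((s-a)^q\big).$$

Introduce the variable $z=(a-s)/(a+s+\beta)$. The Taylor polynomial $\Phi^q$ of Φ in $z$, of degree $q-1$, is then an affine function of Γ. Define $f_q(\Gamma)$ like $f(K)$, with $\Phi^q$ in place of Φ in (3). This is a convex function of Γ.

We claim that every certified pair, with Gram matrix Γ, satisfies

$$|f(K)-f_q(\Gamma)|\le\varepsilon_q.\tag{13}$$

Indeed, $\underline\sigma(sI-\mathcal A)>\beta$ for $\operatorname{Re}s\ge0$. Hence $\|\Phi(s)\|\le2/\beta$ on $\operatorname{Re}s>-\beta/2$. This half-plane is the disc $|z|<1$, so every Taylor coefficient has norm at most $2/\beta$. For $s=j\omega$ with $|\omega|\le a$,

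$$|z|^2=\frac{a^2+\omega^2}{(a+\beta)^2+\omega^2}\le\frac a{a+\beta}=:\rho^2 .$$

The truncation error is at most $2\rho^q/(\beta(1-\rho))$, and $1-\rho\ge\beta/(2(a+\beta))$. This proves (13).

Now consider

$$\gamma_q=\inf\{f_q(\Gamma):\Gamma\in\mathcal G_q\}.\tag{14}$$

After clearing fixed denominators, $f_q(\Gamma)\le t$ says that certain Hermitian matrix polynomials in ω are positive semidefinite on intervals. Their coefficients are affine in $(\Gamma,t)$. By the generalized KYP lemma [11], such a condition is equivalent to an LMI with auxiliary variables. So (14) is a semidefinite program, of size polynomial in $q$ and the dimensions and degrees of the data.

**Theorem 5.1.** *We have $|\gamma_q-f^*|\le\varepsilon_q$. Every $\Gamma\in\mathcal G_q$ yields, through (11) and (12), a feasible controller of order $2n+3pq$ with $f(K)\le f_q(\Gamma)+\varepsilon_q$. Consequently, for small $\varepsilon>0$ there are ε-optimal controllers of order*

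$$2n+O\Big(p\Big(1+\frac a\beta\Big)\log\frac{c\,(a+\beta)}{\beta^2\varepsilon}\Big),$$

*with an absolute implied constant, whatever the number of channels and bands.*

**Proof.** The controller comes from Theorem 4.1 and (13). It shows that $f^*\le\gamma_q+\varepsilon_q$.

Conversely, take any feasible $K$, pad it to order at least $k_q$, and approximate it by nondegenerate certified pairs. By (13) and continuity of $f$, we get $\gamma_q\le f(K)+\varepsilon_q$.

The optimal value at order $k_q$ is therefore at most $f^*+2\varepsilon_q$. The order bound follows from $1/\log(1+\beta/a)\le1+a/\beta$. □

**Remark.** The constraint in [2] is $\operatorname{dist}(\mathcal A)\ge\beta$. For admissible β this gives the same value. Indeed, $(\mathcal A,I)$ is controllable, so the nonstrict bounded real lemma provides $\mathcal X\succ0$ satisfying the nonstrict form of (4). The Gram matrix then lies in the closure of $\mathcal G_q$, and (13) still holds. Thus $f(K)\ge f^*-2\varepsilon_q$ for all $q$.

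### 5.2 Running time

**Theorem 5.2.** *Suppose that the data, including $a$, β and ε, are rational and written in binary, and that one rational certified pair is given. Then $f^*$ can be computed to within ε in time polynomial in the input length and $a/\beta$.*

**Proof.** "Polynomial" refers to these two quantities, and "exponential" means $2^{\text{polynomial}}$. We take $N_B$ rational. By root separation bounds, the rational functions in (3) are at most exponentially large on their bands. So a polynomial $q$ gives $\varepsilon_q\le\varepsilon/2$, and $f_q$ has an exponential Lipschitz constant. We check the hypotheses of the ellipsoid method [9] for (14), in the affine space given by the equations in conditions 1–3.

*Outer radius.* Each point of $\mathcal G_q$ comes from a certified pair. There $\|\mathcal R(a)\|\le1/\beta$ and $v_1C=\mathcal R(a)J(aI-A)-J$, so $\|V\|$ is at most exponential. Conditions 4 and 5 give $\|F\|\le2\|U'\|/\beta$ and $\|G\|\le2\|S'\|/\beta$.

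*Inner radius.* A strict rational matrix inequality of polynomial length holds with inverse exponential margin. So the given pair, after padding, is the center of a box of certified pairs of inverse exponential size.

The degenerate pairs are zeros of a nonzero polynomial of polynomial degree. A grid in the box with polynomially many values per coordinate therefore contains a nondegenerate pair. Its Gram matrix has polynomial length, so it is the center of a ball of inverse exponential radius in $\mathcal G_q$.

*Separation.* Conditions 1–5 are separated by linear algebra. A band inequality fails exactly where some coefficient of its characteristic polynomial has the wrong sign. These coefficients are univariate rational functions of ω, so real root isolation finds a violating rational frequency if there is one.

The ellipsoid method therefore approximates $\gamma_q$ to within $\varepsilon/2$ in polynomial time. □

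### 5.3 The program at fixed order

Nonsmooth methods such as that of [2] work at a fixed order. The next result limits the barriers which they can meet.

**Theorem 5.3.** *Let $k\ge k_q$. Any two feasible controllers $K^0,K^1$ of order $k$ are joined by a continuous path of feasible controllers $K^t$ of order $k$ with*

$$f(K^t)\le(1-t)f(K^0)+tf(K^1)+3\varepsilon_q,\qquad 0\le t\le1.$$

In particular, from any local minimum one can reach every better controller of that order without raising $f$ by more than $3\varepsilon_q$.

**Proof.** 1) Suppose first that the endpoints belong to nondegenerate certified pairs. The segment $\Gamma^t$ joining their Gram matrices lies in $\mathcal G_q$. Let $H^t$ be the upper triangular Cholesky factor of $\Gamma^t$.

The endpoint frames are $O^0H^0$ and $O^1H^1$, where $O^0,O^1$ have orthonormal columns and first block $J$. Such matrices form a Stiefel manifold, which is path connected because they have fewer columns than rows. So there is a continuous path $\Omega^t=O^tH^t$ between the frames, with Gram matrices $\Gamma^t$.

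2) The pairs $(t,\Xi)$ for which (11) is positive definite form an open set with nonempty convex slices. A partition of unity gives a continuous selection $\Xi(t)$, which can be chosen to reproduce the certificates at both ends.

The same argument applies to the pairs $(t,\Theta)$ for which (12) satisfies (4). We obtain a continuous path of certified pairs with Gram matrices $\Gamma^t$ and the given endpoints. Convexity of $f_q$ and two applications of (13) give the inequality with $2\varepsilon_q$.

3) For general endpoints, choose certificates and join each pair by a short certified segment to a nondegenerate one. Traverse these segments in short time intervals. By continuity this costs less than $\varepsilon_q$. □

### 5.4 Unbounded bands

We now allow arbitrary bands and replace the left half-plane by a large disc. Let $\tau>0$ be such that $\delta=\tau\beta<1$ and $I+\tau A$ is invertible. Replace the constraint in (1) by

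$$\underline\sigma(sI-\mathcal A)>\beta\quad\text{whenever}\quad|1+\tau s|\ge1.\tag{15}$$

Let $f^*_\tau$ be the resulting value. Constraint (15) implies feasibility in (1). Conversely, each feasible controller satisfies (15) for small τ, since its β-pseudospectrum is compact in the open left half-plane. Hence $f^*_\tau$ decreases to $f^*$ as $\tau\downarrow0$.

**Theorem 5.4.** *Suppose (15) can be met. Let $c_\tau>0$ bound $\|L_i\|\,\|R_i\|/(1+\tau^2\omega^2)$ on the bands, and put*

$$k_q=4n+5pq,\qquad \varepsilon_q=\frac{4c_\tau}{\beta\delta}\Big(1-\frac\delta2\Big)^q.$$

*There is a semidefinite program of size polynomial in $q$ whose value is within $\varepsilon_q$ of $f^*_\tau$. Each of its feasible points gives a controller of order $k_q$ which satisfies (15), with cost at most $\varepsilon_q$ above the value at that point. Theorem 5.3 also holds, with these constants and with constraint (15).*

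**Proof.** 1) Put $Z=I+\tau\mathcal A$. By the discrete bounded real lemma [7], (15) is equivalent to the existence of $\mathcal X\succ0$ with

$$\begin{bmatrix}\mathcal X-\delta I&Z^T\\Z&\mathcal X^{-1}-\delta I\end{bmatrix}\succ0.\tag{16}$$

Take $v_l=Z^{l-1}\mathcal B$, keep the definitions of $V$ and $S$, and put

$$U=[J,v_1,\dots,v_{q-1}],\quad U'=[J(I+\tau A)+\tau v_1C,\ v_2,\dots,v_q],\quad S'=J(I+\tau A)^TN_B .$$

The equations $ZU=U'$ and $Z^TS=S'$ say exactly that $\mathcal A$ is a closed loop with these vectors $v_l$. Their solutions are again given by (12).

2) Extend the frame to $[V,F,G,F',G']$, where

$$F'=(\mathcal X^{-1}-\delta I)^{-1}U',\qquad G'=(\mathcal X-\delta I)^{-1}S' .$$

By the projection lemma, (16) is solvable for Θ if and only if $\delta I\prec\mathcal X\prec\delta^{-1}I$ and

$$U^T(F-\delta U)\succ U'^TF',\qquad S^T(G-\delta S)\succ S'^TG'.$$

These two inequalities replace conditions 4 and 5.

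The definitions of $F,G,F',G'$ amount to $\mathcal XP=Q$ with

$$P=[U,\ G,\ U'+\delta F',\ G'],\qquad Q=[F,\ S,\ F',\ S'+\delta G'] .$$

The map $\mathcal X\mapsto\hat{\mathcal X}=(\mathcal X-\delta I)(I-\delta\mathcal X)^{-1}$ takes $\{\delta I\prec\mathcal X\prec\delta^{-1}I\}$ homeomorphically onto the positive definite cone. It turns $\mathcal XP=Q$ into $\hat{\mathcal X}(P-\delta Q)=Q-\delta P$. So condition 3 is replaced by symmetry and positive definiteness of $(P-\delta Q)^T(Q-\delta P)$, and (11) is applied to $\hat{\mathcal X}$. All conditions are again linear in Γ.

3) The frame has fewer than $5d\le\nu$ columns. For density, take the example in Theorem 4.1 with $I+\tau A_K$ as the cyclic shift. Use five blocks in $V$, and five distinct eigenvalues of $\mathcal X$ in $(\delta,1/\delta)$.

The functions $1,\ x,\ 1/x,\ x/(1-\delta x),\ 1/(x-\delta)$ form a basis of the polynomials of degree at most four divided by $x(x-\delta)(1-\delta x)$. They are therefore independent on these five points. As $U,U',S,S'$ are injective, so is the frame. Thus Theorem 4.1 carries over.

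4) With $\zeta=1+\tau s$, we have $\Phi(s)=\tau\sum_{l\ge0}J^TZ^lJ\,\zeta^{-l-1}$. For $l\le q$, the matrix $Z^lJ$ equals $V$ times a fixed matrix. So the sum $\Phi^q$ of the terms with $l\le q$ is affine in Γ.

The resolvent of $Z$ is bounded by $2/\delta$ on $|\zeta|\ge1-\delta/2$, which gives $\|Z^l\|\le(2/\delta)(1-\delta/2)^{l+1}$. On the imaginary axis $|\zeta|\ge1$, and therefore

$$\|\Phi-\Phi^q\|\le\frac{4(1-\delta/2)^q}{\beta\delta\,|\zeta|^2}.$$

This proves (13) with the new $\varepsilon_q$. The proofs of Theorems 5.1 and 5.3 now apply unchanged. □

## 6 Weighting the controller states

For $\kappa>0$ let $W=\operatorname{diag}(I_n,\sqrt\kappa\,I_k)$. Replace the constraint in (1) by

$$\mathcal A\text{ Hurwitz},\qquad \|W\mathcal R(s)W\|_\infty<1/\beta.\tag{17}$$

Perturbations of $A_K$ are now κ times as large as those of $A$. Certificates are defined by (4), with $\mathcal XW^2\mathcal X+W^2$ in place of $\mathcal X^2+I$.

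**Theorem 6.1.** *Fix a rational $\kappa>0$ and consider program (1) with constraint (17), at free order.*

*(a) If $\kappa\le1$, Theorem 5.2 remains true.*

*(b) If $\kappa>1$, there is $\varepsilon_\kappa>0$ such that it is NP-hard to distinguish $f^*=0$ from $f^*\ge\varepsilon_\kappa$. This holds with $A=0$, $B=C=I$, $\beta=1$, all bands equal to $[0,1]$, and a certified pair supplied.*

The hard instances use the reference models

$$\psi(s)=\frac1{(s+1)^2+1},\qquad\varphi(s)=(s+1)\psi(s).$$

For distinct coordinate vectors $e,e'$ of $\mathbb R^n$, let $\mathcal J=e'e^T-ee'^T$. For $x=\pm1$, the static closed loop $-I+x\mathcal J$ has $\Phi e=\varphi e+x\psi e'$. The next lemma shows that for $\kappa>1$, no dynamic controller can imitate an intermediate value of $x$.

**Lemma 6.2.** *Let $\kappa>1$ and $\eta>0$. There is $\varepsilon>0$, independent of $n$ and $k$, with the following property. If (17) holds with $\beta=1$, and*

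$$\|(I-e'e'^T)\Phi(j\omega)e-\varphi(j\omega)e\|\le\varepsilon\qquad(0\le\omega\le1),$$

*then $\|\Phi(0)e-\tfrac12(e+xe')\|\le\eta$ for some $x\in\{-1,1\}$.*

**Proof.** Consider a sequence of such closed loops, of arbitrary dimensions, with $\varepsilon\to0$. We identify $e$ with $Je$.

1) Since $W\succeq I$, we have $\|\mathcal R(s)\|\le1$ for $\operatorname{Re}s\ge0$. Hence $\|\mathcal R(s)\|\le4$ for $\operatorname{Re}s\ge-3/4$. By Vitali's theorem, $e^T\mathcal R(s)e\to\varphi(s)$ throughout $\operatorname{Re}s>-3/4$.

The roots of $\chi(\lambda)=\lambda^2+\lambda+1$ have real part $-1/2$. Put

$$
h=-\chi(\mathcal A)^{-1}e,\qquad u=\tfrac12(e+jh),\qquad
g=\tfrac12\big((\mathcal A+I)^2+I\big)\chi(\mathcal A)^{-1}e .
$$

These vectors are bounded, and $h,g$ are real. The identity $\chi(\lambda)-j=(\lambda+1+j)(\lambda-j)$ gives $\mathcal R(j)u=u-g$. As $\mathcal R(j)$ is a contraction,

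$$\|g\|^2\le2\operatorname{Re}u^Hg=e^Tg .$$

By partial fractions, $e^Tg$ is a fixed affine function of the values of $e^T\mathcal Re$ at the roots of χ. It therefore converges to its value for the $2\times2$ matrix $-I+\mathcal J$. That value is zero, because $\mathcal J^2=-I$. Thus

$$\mathcal R(j)u=u+o(1).$$

2) By (17), $\|W\mathcal R(j)u\|\le\|W^{-1}u\|$. So $\|Wu\|^2\le\|W^{-1}u\|^2+o(1)$. If Π projects on the controller states, this says $(\kappa-\kappa^{-1})\|\Pi u\|^2\le o(1)$. Hence $\Pi h\to0$.

3) The resolvent identity gives $\mathcal R(s)u=u/(s+1-j)+o(1)$ for $s=0$ and $s=-j$. Conjugating the second relation,

$$\mathcal R(j)\bar u=\bar u/(1+2j)+o(1).$$

Also $\|\mathcal R(j)^Hu-u\|^2\le2\operatorname{Re}u^Hg\to0$. Therefore

$$u^H\bar u=u^H\mathcal R(j)\bar u+o(1)=u^H\bar u/(1+2j)+o(1).$$

So $u^H\bar u\to0$. Its real part is $(1-\|h\|^2)/4$, whence $\|h\|\to1$.

4) Since $e=u+\bar u$, the relation at $s=0$ gives $\mathcal R(0)e=\frac12(e-h)+o(1)$. The hypothesis at $\omega=0$ then gives $(I-e'e'^T)J^Th\to0$. Together with steps 2 and 3, this shows that $h=\pm e'+o(1)$, and the claim follows. □

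**Proof of Theorem 6.1.** (a) In conditions 4 and 5, each term $Q^TQ$ with $Q\in\{F,U,G,S\}$ becomes

$$Q^TW^2Q=\kappa\,Q^TQ+(1-\kappa)(J^TQ)^T(J^TQ).$$

Both $Q^TQ$ and $J^TQ$ are linear in Γ. As $1-\kappa\ge0$, a Schur complement turns the new conditions into LMIs. The proof of Theorem 4.1 is otherwise unchanged. Since (17) implies $\operatorname{dist}(\mathcal A)>\kappa\beta$, the estimates of sections 5.1 and 5.2 hold with κβ in place of β.

(b) We reduce from positive one-in-three satisfiability, which is NP-complete [8, LO4]. An instance is a family of three-element subsets $\mathcal S$ of $\{1,\dots,r\}$. The question is whether some $x\in\{\pm1\}^r$ satisfies $\sum_{i\in\mathcal S}x_i=-1$ for every $\mathcal S$.

Take $n=2r$, with coordinate vectors $e_i,e_i'$. On the band $[0,1]$, use one channel for each variable and one for each subset:

$$
T_i=(I-e_i'e_i'^T)\Phi e_i-\varphi e_i,\qquad
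T_{\mathcal S}=\Big(\sum_{i\in\mathcal S}e_i'\Big)^T\Phi\Big(\sum_{i\in\mathcal S}e_i\Big)+\psi .
$$

The static closed loop $-2I$ with $\mathcal X=I$ is a certified pair.

Suppose $x$ is a solution. The normal matrix $-(1+t)I+\sum_ix_i\mathcal J_i$ is a static closed loop, feasible for all $t>0$. Its cost tends to zero with $t$, so $f^*=0$.

Conversely, take ε from Lemma 6.2 for $\eta=1/12$, and put $\varepsilon_\kappa=\min\{\varepsilon,1/4\}$. If a feasible $K$ has $f(K)<\varepsilon_\kappa$, the lemma provides signs $x_i$ with

$$\Big|T_{\mathcal S}(K,0)-\tfrac12\Big(1+\sum_{i\in\mathcal S}x_i\Big)\Big|\le3\sqrt3\,\eta<\tfrac12 .$$

The integer $\frac12(1+\sum_{i\in\mathcal S}x_i)$ then has modulus less than one, so it is zero. Hence $x$ is a solution. □

## 7 An example

Consider the plant $s/(s^2-1)$, realized as

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\1\end{bmatrix}.$$

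It is controllable and observable, so the pole shifting model of [2] is feasible for every shift α.

Apply Theorem 3.1 with the void channel. Let $x,y\in\mathbb R^2$ be the first columns of $X,Y$. The first inequality in (6) is equivalent to

$$
\begin{bmatrix}2x_2+\beta(1+\|x\|^2)&\beta(x^Ty-1)\\ \beta(x^Ty-1)&2y_2+\beta(1+\|y\|^2)\end{bmatrix}\prec0,
$$

and the second forces $x_1y_1>1$. Testing on the vector $(1,1)$, with $t=x_2+y_2$, gives $2t+\beta(t^2+4)<0$. Hence $\beta<1/2$.

Conversely, for $\beta<1/2$ take $X=Y$, with first column $(1+\eta,-1)$ for small $\eta>0$ and a large second diagonal entry. Then (6) holds.

So the admissible thresholds are exactly $0<\beta<1/2$, and no increase in order enlarges this range. If the controller states are ignored, the off-diagonal entries disappear, and the same computation gives the overestimate $1/\sqrt2$.

## 8 Conclusion

For unstructured controllers, the dependence of the distance to instability on the realization does not destroy convexity. Admissibility is one LMI at plant order. On bounded bands, the multiband program can be solved globally with geometric convergence in the order. An arbitrarily small extra weight on the controller states makes it NP-hard.

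The order bounds grow like $a/\beta$, so they are large for thresholds as small as the $10^{-5}$ used in [2]. The results give no guarantee for low-order or structured controllers, where local methods remain necessary. We do not know whether feasibility of (17) alone, without performance channels, is NP-hard for every $\kappa>1$.
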